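\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand\R{\mathbb R}
\newcommand\E{\mathbb E}
\newcommand\pr{\mathbb P}
\newcommand\X{\mathcal X}
\newcommand\Hi{\mathcal H}
\newcommand\one{\mathbf 1}
\newcommand\eps{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Pseudo-Bayesian Optimization with Frozen Priors:\\ A Sharp Law for the Ensemble Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pseudo-Bayesian Optimization quantifies the uncertainty of a predictor by its variance under a randomized prior. An economical implementation draws $m$ prior functions once and keeps them. The queries then depend on the draws, and existing guarantees for this reuse need $m$ to grow with the model dimension or with a power of the number of rounds $T$. We determine how large $m$ must be for Gaussian priors and linear predictors. Suppose each query is sampled from $K$ candidates, with weights whose logarithmic sensitivity to the estimated uncertainty is $L$. Up to logarithmic factors, the worst-case ensemble size needed to keep every variance estimate within relative error $\eps$ is
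\[
\eps^{-2}+\min\{L\sqrt\kappa/\eps,\ T/\eps^2\},
\]
where $\kappa$ is the largest eigenvalue of the correlation matrix of the prediction errors at the queried points. Thus a spectral norm replaces the number of queries in the square-root law of adaptive data analysis. Kernel interpolation has $\kappa=1$. Consequently, after a slight randomization of the acquisition step, one frozen ensemble of $O(\log^2(KT))$ members tracks the Gaussian process posterior variance throughout the run, for every kernel and every objective, and inherits the regret bounds of the exact posterior. With exact maximization, tracking can require order $T$ members.
\end{abstract}

\section{Introduction}

Bayesian Optimization (BO) decides where to evaluate an expensive function by weighing predicted value against uncertainty. Both usually come from a Gaussian process (GP). Chen and Lam \cite{CL} showed that convergence does not depend on this choice. Their Pseudo-Bayesian Optimization (PseudoBO) separates an algorithm into a \emph{surrogate predictor (SP)}, an \emph{uncertainty quantifier (UQ)} and an \emph{acquisition function (AF)}. To equip a general SP with a UQ they use randomized priors \cite{OAC}: subtract a random function from the data, fit the SP, add the function back, and take the standard deviation of the result. They end by asking how a UQ should be paired with an SP, and how such a UQ compares with the GP posterior.

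With infinitely many prior draws the comparison has a classical answer. If the SP is kernel regression and the prior is the matching GP, the randomized prior variance is the posterior variance \cite{OAC,Wilson}. But an algorithm has only $m$ draws, and it can update its models incrementally only if it keeps the same draws from round to round. We call such an ensemble \emph{frozen}. Each query is chosen by looking at the ensemble, so the members are later trained on a design that they helped to select. Their spread need no longer estimate the intended variance. The usual remedy is to make the ensemble accurate in all directions at once, which takes as many members as the model has dimensions. For a nonparametric model this removes the reason for using an ensemble.

Our goal is to find out when a frozen ensemble remains a valid UQ. The answer depends on one number for the AF and one for the SP. The first is the \emph{sensitivity} $L$ of the selection probabilities to the UQ. The second is the \emph{overlap} $\kappa$, which measures how correlated the successive prediction errors are under the prior. Our main theorem shows that about $\eps^{-2}+L\sqrt\kappa/\eps$ members keep all variance estimates within relative error $\eps$. The dimension does not appear, and the numbers of rounds and candidates appear only in logarithms. We also prove a matching lower bound. In other language, this is a Johnson--Lindenstrauss lemma for adaptively chosen vectors in which the cost of adaptivity is a spectral norm.

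The result gives a criterion for pairing an SP with a randomized prior. A predictor that learns from each query does not repeat its errors, so its overlap is small and its ensemble can be reused for a long time. Kernel interpolation has the smallest possible overlap, $\kappa=1$. Sampling in proportion to a logarithmic power of the AF is nearly as greedy as maximizing it, and has logarithmic $L$. Together these give an algorithm with $O(\log^2(KT))$ frozen members whose every query nearly maximizes the AF of the exact GP. This statement assumes nothing about the objective. The structure of PseudoBO is essential to the proof: the ensemble enters only through the UQ, so the selection is unchanged when any one member changes sign.

Section \ref{sec:related} reviews related works. Section \ref{sec:theory} states the general law, and Section \ref{sec:cook} computes its two parameters for concrete SPs and AFs. Section \ref{sec:impl} assembles an algorithm and bounds its regret. Section \ref{sec:concl} discusses limitations. All proofs are in the Appendix.

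\section{Related Works}\label{sec:related}

\subsection{Literature on Ensembles for Exploration}

\textbf{Randomized Priors}. Randomized priors were proposed in \cite{OAC} and are used for BO in \cite{Bhouri,CL}. Their relation to the posterior is studied in \cite{Ciosek,Zanger} for training inputs that do not depend on the draws. Ash et al.\ \cite{Ash} obtain exploration bonuses for linear bandits from small ensembles whose perturbations are redrawn. Redrawing removes the dependence, at the cost of refitting every member.

\textbf{Ensemble Sampling}. Frozen ensembles have mainly been analyzed as approximations to Thompson sampling \cite{LVR}. For $D$-dimensional linear bandits, $O(D\log T)$ members suffice \cite{JLS,JAS}; see \cite{HO} for a further reduction. On the unit ball, ensemble sampling needs more than $D/2$ members \cite{JAS}. The closest result to ours is the covariance tracking lemma of Li et al.\ \cite{Li}, by which $O(D\log T)$ incrementally updated members approximate the posterior covariance in every direction. A statement about all directions needs $m\ge D$, by rank. We ask for accuracy at all candidates that the algorithm ever examines, and this allows $D=\infty$. There is no conflict with the bound on the unit ball, where $\log K$ is of order $D$.

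\subsection{Literature on Adaptivity}

\textbf{Adaptive Data Analysis}. Differential privacy allows a sample of size about $\sqrt T$ to answer $T$ adaptive queries \cite{Dwork,Bassily}, and the same idea protects sketches \cite{Hassidim}. Attacks on norm sketches are given in \cite{HW,Cohen}, and our lower bound uses the sign-aggregation idea of \cite{Cohen}. Our selection rule is an exponential mechanism \cite{MT}, and like \cite{Jung} we study the law of the sample given the transcript. We do not, however, bound the privacy loss, which accumulates over the rounds. We bound the curvature of the log-likelihood of one member, which need not accumulate.

\textbf{Randomized Selection}. Sampling in proportion to a power of an acquisition score is used to diversify batches in \cite{Kirsch}. Sampling in proportion to the posterior variance is randomly pivoted Cholesky \cite{CETW}. Recycling a small sketch across pivoting steps is proposed in \cite{Pritchard}.

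\section{Theory of Frozen Ensembles}\label{sec:theory}

Let $k$ be a kernel on a set $\X$, with reproducing kernel Hilbert space $\Hi_k$. In round $t$ we query $x_t$ and observe $Y_t$. An SP is \emph{linear} if
\[
\hat f_t(x)=\sum_{s<t}a_{t,s}(x)Y_s .
\]
The weights may depend on the observed data in any way, provided the same weights are used for all members. Draw $r_1,\dots,r_m$ independently from $\mathrm{GP}(0,k)$, once. Member $j$ and the frozen UQ are
\[
\hat f^{(j)}_t(x)=r_j(x)+\sum_{s<t}a_{t,s}(x)\big(Y_s-r_j(x_s)-\sqrt{\lambda_s}\,Z_{j,s}\big),\qquad
\hat\sigma_t(x)^2=\frac1m\sum_{j=1}^m\big(\hat f^{(j)}_t(x)-\hat f_t(x)\big)^2 .
\]
The $Z_{j,s}$ are independent standard normal variables, also frozen, and $\lambda_s$ is the noise variance assigned to $Y_s$. The deterministic setting of \cite{CL} has $\lambda_s=0$. Using the sample variance of $m+1$ members is equivalent, by an orthogonal change of variables.

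It is convenient to describe this geometrically. Let $\Hi=\Hi_k\oplus\ell^2$, let $(e_s)$ be the standard basis of $\ell^2$, and put
\begin{equation}\label{eq:v}
o_s=k(\cdot,x_s)+\sqrt{\lambda_s}\,e_s,\qquad v_t(x)=k(\cdot,x)-\sum_{s<t}a_{t,s}(x)\,o_s .
\end{equation}
The draws of member $j$ define a standard Gaussian linear functional $G_j$ on $\Hi$, meaning that $G_j(v)\sim N(0,\|v\|^2)$. Write
\[
\|v\|_m^2=\frac1m\sum_{j=1}^mG_j(v)^2 .
\]
Then $\hat\sigma_t(x)=\|v_t(x)\|_m$, while the ideal randomized prior UQ is $\sigma_t(x)=\|v_t(x)\|$.

\subsection{Accuracy under Smooth Selection}

We now let $\Hi$ be any real Hilbert space, with independent standard Gaussian functionals $G_1,\dots,G_m$. A \emph{selection process} runs as follows.

\begin{quote}
\emph{For each round $t=1,\dots,T$:}

\emph{\quad The history $(I_1,\dots,I_{t-1})$ determines vectors $v_{t,i}\in\Hi$ and weight functions $w_{t,i}$, $i\le K$;}

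\emph{\quad An index $I_t$ is drawn with probabilities proportional to $w_{t,i}(\|v_{t,i}\|_m)$.}
\end{quote}
The vectors and weights may also depend on randomness independent of the ensemble, such as the objective, the evaluation noise and random candidate sets. A weight may be identically zero, which describes a point that is only monitored, but in each round some weight is positive. A zero vector has a constant weight. Let $y_{t,i}=v_{t,i}/\|v_{t,i}\|$, with $y_{t,i}=0$ if $v_{t,i}=0$.

\begin{assumption}[Sensitivity $L$]\label{as:L}
Each nonzero weight $w$ is \emph{$L$-smooth}, where $L\ge1$. This means that $u\mapsto\log w(e^u)$ is twice continuously differentiable, with first and second derivatives bounded in absolute value by $L$ and $L^2$.
\end{assumption}

\begin{assumption}[Overlap $\kappa$]\label{as:k}
Along every possible history, the Gram matrix of the selected vectors $y_{1,I_1},\dots,y_{T,I_T}$ has largest eigenvalue at most $\kappa$, where $\kappa\ge1$.
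\end{assumption}

The basic example for Assumption \ref{as:L} is $w(q)=cq^L$. The constant $c>0$ is unrestricted, so the selection may exploit the data as aggressively as it likes. Assumption \ref{as:k} always holds with $\kappa=T$, and it places no restriction on candidates that are not selected.

We call the ensemble \emph{$\eps$-accurate} if
\[
(1-\eps)\|v_{t,i}\|^2\le\|v_{t,i}\|_m^2\le(1+\eps)\|v_{t,i}\|^2\qquad\text{for all }t\le T,\ i\le K .
\]
Throughout, $\delta\in(0,1)$, the letters $c,C$ denote positive universal constants, and
\[
\ell=\log(4mKT/\delta).
\]

\begin{theorem}[Accuracy of a frozen ensemble]\label{thm:main}
Suppose Assumptions \ref{as:L} and \ref{as:k} hold, and let $0<\eps\le1/2$. If
\begin{equation}\label{eq:m}
m\ \ge\ C\left(\frac{\ell}{\eps^2}+\frac{L\sqrt{\ell(\kappa+\ell)}}{\eps}\right),
\end{equation}
then the ensemble is $\eps$-accurate with probability at least $1-\delta$.
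\end{theorem}

The first term in \eqref{eq:m} is the Johnson--Lindenstrauss size for $KT$ vectors fixed in advance. When $L$ is bounded and $\kappa\le\ell$, the second term is no larger in order, so adaptivity costs only a constant factor. The error is relative, so the theorem remains informative however small the uncertainty becomes.

The idea of the proof is the following. Given the history and the other members, the log-likelihood of one member is approximately a quadratic form. The Frobenius norm of this form can be of order $L\sqrt T/m$, so a long history can reveal a great deal about the member. Its operator norm, however, is only about $L\sqrt\kappa/m$. An even perturbation of the Gaussian log-density with small Hessian barely changes any one-dimensional marginal, including a marginal chosen after seeing the history. The UQ depends only on such marginals.

\subsection{Sharpness}

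\begin{theorem}[Matching lower bound]\label{thm:lower}
Let $3\le\kappa\le T$, $1\le L\le\infty$ and $0<\eps\le1/20$. There is a selection process with $K=2$, overlap $\kappa$ and weights $w(q)=q^L$ with the following property. If
\[
\eps^{-2}\le m\le c\min\{L\sqrt\kappa/\eps,\ T/\eps^2\},
\]
then the ensemble fails to be $\eps$-accurate with probability at least $3/4$. Here $L=\infty$ means that the vector with the larger $\|\cdot\|_m$ is selected.
\end{theorem}

For $m<\eps^{-2}$, accuracy fails with probability bounded away from zero even for one fixed vector. In the other direction, any selection rule can present at most $TK^T$ vectors over all histories. A chi-squared tail bound and a union bound therefore show that $m\ge CT\ell/\eps^2$ always suffices. With Theorems \ref{thm:main} and \ref{thm:lower}, this proves that for $3\le\kappa\le T$, $K\ge2$ and small $\eps,\delta$, the worst-case ensemble size is
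\[
\eps^{-2}+\min\{L\sqrt\kappa/\eps,\ T/\eps^2\}
\]
up to a factor $O(\ell)$.

The failure at $L=\infty$ also occurs in ordinary GP optimization.

\begin{proposition}[Collapse under exact maximization]\label{prop:hard}
For every $T$ there are a kernel, a point $x^*$, and a pair of candidates for each round, with the following property. Run noise-free PseudoBO on $f=0$ with kernel interpolation and the frozen UQ, exactly maximizing an AF that is strictly increasing in the UQ. Then
\[
\frac1T\sum_{t=1}^T\E\,\frac{\hat\sigma_t(x^*)}{\sigma_t(x^*)}\le\sqrt{\frac{\pi m}{2T}} .
\]
\end{proposition}

So with $m=o(T)$ members, the reported uncertainty at $x^*$ is on average a vanishing fraction of the posterior standard deviation. With the randomized selection of Section \ref{sec:impl}, $O(\log^2T)$ members keep it accurate on the same instance.

\section{A Cookbook for Frozen Ensembles}\label{sec:cook}

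Assumption \ref{as:k} concerns the SP and Assumption \ref{as:L} concerns the AF, so the two can be checked separately.

\subsection{SP with Small Overlap}

By \emph{kernel regression} we mean the GP posterior mean for the kernel $k$ and noise variances $\lambda_s$. In this case $\sigma_t$ is the GP posterior standard deviation. When all $\lambda_s=0$ we speak of kernel interpolation.

\begin{proposition}[Overlap of standard predictors]\label{prop:overlap}
For any sequence of queries, the normalized vectors $v_t(x_t)$ satisfy the following bounds. Maxima are over rounds with $\sigma_t(x_t)>0$.
\begin{enumerate}
\item Kernel interpolation has overlap $1$. Interpolation with another kernel $k'$ has overlap at most $c_2/c_1$ if $k-c_1k'$ and $c_2k'-k$ are positive semidefinite.
\item Kernel regression has overlap at most $2+4\max_t\lambda_t/\sigma_t(x_t)^2$.
\item Suppose $k(x,x)\le1$ and $\lambda_s=0$. Online gradient descent, given by $\hat f_1=0$ and
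$\hat f_{t+1}=\hat f_t+(Y_t-\hat f_t(x_t))k(\cdot,x_t)$, has overlap at most $\max_t\sigma_t(x_t)^{-2}$.
\end{enumerate}
\end{proposition}

A selection process can be stopped at any time determined by the history, by presenting zero vectors from then on. One more selection raises the overlap by at most one. Hence part 3 shows that members trained with a single gradient step per observation stay accurate until a query has uncertainty below $s$, with an ensemble of size about $L/s$ for constant $\eps$. This SP is not a posterior mean and solves no linear system. For an arbitrary linear SP, including local regression, the bound $\kappa\le T$ gives size about $L\sqrt T$.

Part 1 also applies outside optimization. Randomly pivoted QR samples a column in proportion to its squared residual norm, so it has $L=2$ and $\kappa=1$. One Gaussian sketch with $O(\ell/\eps^2)$ rows can therefore supply all its sampling probabilities, up to a factor $1\pm O(\eps)$, through the entire factorization.

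\subsection{AF with Bounded Sensitivity}

As in \cite{CL}, an AF is a function $g(p,q)$ of a predicted improvement $p$ and an uncertainty $q$. If $g(p,\cdot)$ is $a$-smooth and $\gamma\ge1$, then $g(p,\cdot)^\gamma$ is $\gamma a$-smooth. We consider expected improvement and its distribution-free version,
\[
g^{\rm EI}(p,q)=\E(p+qZ)_+,\qquad g^{\rm DF}(p,q)=\tfrac12\big(p+\sqrt{p^2+q^2}\big),
\]
where $Z$ is standard normal. The second is the largest expected improvement among all distributions with mean $p$ and standard deviation $q$ \cite{Scarf}. It was introduced into BO in \cite{Rontsis}.

\begin{proposition}[Sensitivity of improvement criteria]\label{prop:af}
For every $p$, the function $g^{\rm DF}(p,\cdot)$ is $2$-smooth. If $P,\rho>0$ and $p\ge-P$, then $g^{\rm EI}(p,\cdot)+\rho$ is $C\log(e+P/\rho)$-smooth.
\end{proposition}

\section{From Theory to Implementation}\label{sec:impl}

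We use kernel regression and change the last line of the PseudoBO loop.

\noindent\textbf{Selecting a Query}. In round $t$, take a set of at most $K$ candidates and predicted improvements $p_t(x)$. Both may depend on the observed data in any way. For a fixed $\beta>0$ let
\[
\hat W_t(x)=g\big(p_t(x),\beta\hat\sigma_t(x)\big),\qquad W_t(x)=g\big(p_t(x),\beta\sigma_t(x)\big).
\]
Thus $W_t$ is the score that the exact GP would use. Draw $x_t$ with probability proportional to $\hat W_t(x)^\gamma$, or uniformly if all scores vanish. Equivalently, maximize $\hat W_t(x)E_x^{-1/\gamma}$, where the $E_x$ are fresh independent standard exponential variables.

\noindent\textbf{Handling Noise}. If evaluations are exact, set $\lambda_t=0$. If the noise level is $\lambda>0$, evaluate $x_t$ a total of $n_t=\lceil\lambda/\sigma_t(x_t)^2\rceil$ times, let $Y_t$ be the average, and set $\lambda_t=\lambda/n_t$. Replication of this kind is used in \cite{Cal}. It needs the exact variance only at the selected point. By Proposition \ref{prop:overlap}, $\kappa\le6$ in both cases.

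\noindent\textbf{Cost}. After an observation, each member changes by a multiple of the posterior covariance with $x_t$, so one linear solve updates the whole ensemble. At a new candidate, $\hat\sigma_t$ costs $O(mt)$ operations, against $O(t^2)$ for the exact variance from a Cholesky factor.

\begin{corollary}[Tracking the exact GP]\label{cor:track}
Suppose each $g(p_t(x),\cdot)$ is $a$-smooth. Let $0<\alpha\le1$, $\gamma=\ell/\alpha$ and $m\ge Ca^2\ell^2/\alpha^2$. For every kernel and every objective, with probability at least $1-2\delta$ the ensemble is $\alpha/(2a)$-accurate and
\[
W_t(x_t)\ge e^{-2\alpha}\max_xW_t(x)\qquad\text{for all }t\le T,
\]
where the maximum is over the candidates of round $t$.
\end{corollary}

Any analysis of a GP algorithm that tolerates approximate maximization of its AF now carries over. We give two examples. The rates are familiar for the exact posterior, and what is new is the size of the frozen ensemble that attains them. In both, the candidates form a fixed set of $K$ points with best value $f^*$, and $0<k(x,x)\le1$. We take
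\[
g=g^{\rm DF},\qquad\gamma=\ell,\qquad m\ge C\ell^2 .
\]
Let $s_n$ be the supremum of $\min_{t\le n}\sigma_t(x_t)$ over all sequences of $n$ noise-free queries.

\begin{theorem}[Simple regret without noise]\label{thm:simple}
Suppose $\|f\|_{\Hi_k}\le\beta$ and $T\ge2$. Fix any first query, and let $p_t(x)=\hat f_t(x)-\max_{s<t}f(x_s)$ for $t\ge2$. With probability at least $1-2\delta$,
\[
f^*-\max_{t\le T}f(x_t)\le48\beta s_{\lfloor T/2\rfloor}+2\beta e^{-T/64}.
\]
For the Mat\'ern kernel of any smoothness $\nu>0$ on $[0,1]^d$, we have $s_n=O(n^{-\nu/d})$.
\end{theorem}

The unit ball of a Mat\'ern space is uniformly H\"older continuous. A grid of size polynomial in $T$ therefore has discretization error $O(T^{-\nu/d})$. For fixed $d$ and $\nu$, it follows that $O(\log^2(T/\delta))$ frozen members attain the rate $T^{-\nu/d}$ on the whole cube, which is minimax \cite{Bull}.

For the noisy case, let $\Gamma_T$ be the maximum of $\frac12\log\det(I+\lambda^{-1}[k(x_i,x_j)]_{i,j})$ over sequences of $T$ candidates. We stop after $T$ evaluations, shortening the last round if necessary. Consider the event
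\begin{equation}\label{eq:conf}
|f(x)-\hat f_t(x)|\le\beta\sigma_t(x)\qquad\text{for all rounds and candidates.}
\end{equation}

\begin{theorem}[Cumulative regret with noise]\label{thm:cum}
Let $p_t(x)=\hat f_t(x)-\max_{x'}\hat f_t(x')+\tau$, where $\tau=\beta\sqrt{(1+\lambda)\Gamma_T/T}$. Outside an event of probability $2\delta$, condition \eqref{eq:conf} implies
\[
\sum_tn_t\big(f^*-f(x_t)\big)\le50\beta\sqrt{(1+\lambda)T\Gamma_T}.
\]
\end{theorem}

This is the usual GP-UCB bound \cite{Srinivas}, with no additional logarithm. Under any adaptive design, \eqref{eq:conf} has probability at least $1-\delta$ in two standard cases. If $f\sim\mathrm{GP}(0,k)$ and the noise is $N(0,\lambda)$, one can take $\beta=\sqrt{2\log(KT/\delta)}$ \cite{Srinivas}. If $\|f\|_{\Hi_k}\le B$ and the noise is conditionally sub-Gaussian with variance proxy $\lambda$, one can take $\beta=B+\sqrt{2\Gamma_T+2\log(1/\delta)}$ \cite{AY}.

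\section{Conclusion and Future Works}\label{sec:concl}

The size of a frozen ensemble is governed by the sensitivity of the acquisition step and the overlap of the predictor's errors. We have determined this dependence up to logarithmic factors. For kernel predictors it shows that one ensemble of polylogarithmic size can stand in for the GP posterior variance during an entire run.

The theory has three main limitations. First, it covers Gaussian priors and linear predictors. These include ridge regression on fixed neural features, but not members that each learn their own features. Second, the candidate sets are finite, although they may change in every round. Third, we have neither optimized the constants nor run experiments. Natural next questions are whether the second logarithm in Corollary \ref{cor:track} is needed, whether replication can be avoided at polylogarithmic size, and which kernels tolerate exact maximization.

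\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{thm:main}}

We use two published results. Pr\'ekopa's theorem \cite{Prekopa} says that marginals of log-concave functions are log-concave. The matrix Freedman inequality \cite{Tropp} concerns a martingale $M_t$ of symmetric $D\times D$ matrices, with $M_0=0$, increments of norm at most $R$, and predictable quadratic variation $V_t$. It says that
\begin{equation}\label{eq:freedman}
\pr\big(\exists t:\ \|M_t\|\ge u,\ \|V_t\|\le v\big)\le2D\exp\Big(-\frac{u^2}{2v+2Ru/3}\Big).
\end{equation}

\begin{lemma}[Marginals of an even perturbation]\label{lem:marg}
Let $\Lambda:\R^N\to\R$ be even and twice continuously differentiable, with $\|\nabla^2\Lambda\|\le\eta<1$ everywhere. Let $\xi$ have density proportional to $\exp(-|\xi|^2/2+\Lambda(\xi))$. For every unit vector $y$, the variable $|\ip\xi y|$ lies between $|Z|/\sqrt{1+\eta}$ and $|Z|/\sqrt{1-\eta}$ in the stochastic order, where $Z$ is standard normal.
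\end{lemma}

\begin{proof}
Let $p$ be the density of $\ip\xi y$, which is even. The function $-|\xi|^2/2+\Lambda(\xi)+(1-\eta)\ip\xi y^2/2$ is concave. By Pr\'ekopa's theorem, $p(u)e^{(1-\eta)u^2/2}$ is log-concave. Being even, it is nonincreasing in $|u|$.

The function $-|\xi|^2/2+\Lambda(\xi)+(1+\eta)\ip\xi y^2/2$ is convex along every line parallel to $y$, and so is its exponential. Integrating over $y^\perp$ shows that $p(u)e^{(1+\eta)u^2/2}$ is convex. Being even, it is nondecreasing in $|u|$. These two monotone likelihood ratios give the two stochastic orderings.
\end{proof}

\begin{proof}[Proof of the theorem]
Condition on all external randomness. There are finitely many histories, so all the vectors lie in a finite-dimensional space $\R^N$. We regard the $G_j$ as independent standard Gaussian vectors in that space. Put
\[
q_{t,i}=\frac1m\sum_j\ip{G_j}{y_{t,i}}^2 .
\]
We must show that $|q_{t,i}-1|\le\eps$ whenever $y_{t,i}\ne0$. The constant in \eqref{eq:m} is chosen last.

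\medskip\noindent\emph{Step 0: Modifying the weights near zero.}
Fix a smooth $\chi:\R\to[1/4,\infty)$ with bounded first and second derivatives and with $\chi(q)=q$ for $q\ge1/2$. For each nonzero weight define
\[
\varphi_{t,i}(q)=\log w_{t,i}\big(\|v_{t,i}\|\sqrt{\chi(q)}\big),
\]
which is constant if $v_{t,i}=0$. By Assumption \ref{as:L},
\begin{equation}\label{eq:phi}
|\varphi_{t,i}'|\le CL,\qquad|\varphi_{t,i}''|\le CL^2 .
\end{equation}
Consider the process with selection probabilities $\pi_{t,i}\propto\exp\varphi_{t,i}(q_{t,i})$. Candidates with zero weight keep $\pi_{t,i}=0$ and are omitted from sums over $i$. This process has the same selection probabilities as the original one in every round before the first inaccurate round. The two processes therefore have the same probability of having an inaccurate round. From now on we work with the modified process.

\medskip\noindent\emph{Step 1: Two matrix bounds.}
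Define
\[
S_t=\sum_{s\le t}\sum_i\pi_{s,i}\,y_{s,i}y_{s,i}^\top,\qquad
M_t=\sum_{s\le t}\sum_i(\one_{I_s=i}-\pi_{s,i})\,\varphi'_{s,i}(q_{s,i})\,y_{s,i}y_{s,i}^\top .
\]
We claim that on an event $\Omega$ of probability at least $1-e^{-8\ell}$,
\begin{equation}\label{eq:omega}
\|S_T\|\le C(\kappa+\ell),\qquad\max_t\|M_t\|\le CL\sqrt{\ell(\kappa+\ell)} .
\end{equation}
Condition on the ensemble, so that $M_t$ is a martingale. Apply Gram--Schmidt to the vectors in their order of presentation, and express each vector in the resulting basis. The coordinates of the vectors of round $s$ are known before $I_s$ is drawn, and inner products are preserved. So we may apply \eqref{eq:freedman} with $D=KT$.

Let $M'_t=\sum_{s\le t}y_{s,I_s}y_{s,I_s}^\top-S_t$. This martingale has increments of norm at most $1$ and quadratic variation $\preceq S_t$. The sum in its definition has norm at most $\kappa$ by Assumption \ref{as:k}. Let $v=C_1(\kappa+\ell)$ with $C_1$ large. If $\|S_T\|>v-1$, then at the first $t$ with $\|S_t\|>v-1$ we have
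\[
\|S_t\|\le v,\qquad\|M'_t\|\ge v-1-\kappa\ge v/2 .
\]
By \eqref{eq:freedman}, this has probability at most $2KTe^{-v/10}\le\frac12e^{-8\ell}$.

Next, by \eqref{eq:phi}, $M_t/(CL)$ has increments of norm at most $2$ and quadratic variation $\preceq S_t$. Apply \eqref{eq:freedman} with $u=C_2\sqrt{v\ell}$. Since $\ell\le v$, the resulting bound is at most $\frac12e^{-8\ell}$ for large $C_2$. This proves \eqref{eq:omega}.

\medskip\noindent\emph{Step 2: The likelihood of one member.}
Fix $t$ and $j$. Let $\mathcal G_{t,j}$ be generated by the history before round $t$ and all members other than $j$. For $s<t$ and $z\in[0,\infty)^K$, let $\pi_{s,i}(z)$ be the selection probabilities obtained when the contribution of member $j$ to $q_{s,i}$ is replaced by $z_i$. Put
\[
F_s(z)=\log\pi_{s,I_s}(z),\qquad z_{s,i}(\xi)=\ip\xi{y_{s,i}}^2/m .
\]
These functions are $\mathcal G_{t,j}$-measurable. By Bayes' rule, the density of $G_j$ given $\mathcal G_{t,j}$ is proportional to
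\begin{equation}\label{eq:post}
\exp\Big(-|\xi|^2/2+\sum_{s<t}F_s(z_s(\xi))\Big).
\end{equation}

Let $b=6\sqrt\ell$ and
\[
Q_t=\{\xi:\ |\ip\xi{y_{s,i}}|\le b\text{ for all }s<t\text{ and all }i\}.
\]
By rescaling a fixed function, choose a smooth even $\psi$ with $\psi(u)=u^2$ on $[-b,b]$ and with
\[
0\le\psi\le C\ell,\qquad|\psi'|\le C\sqrt\ell,\qquad|\psi''|\le C .
\]
Set $\bar z_{s,i}(\xi)=\psi(\ip\xi{y_{s,i}})/m$ and
\[
\Lambda(\xi)=\sum_{s<t}\Big[F_s(\bar z_s(\xi))+\big\langle\nabla F_s(0),\,z_s(\xi)-\bar z_s(\xi)\big\rangle\Big].
\]
Thus we truncate only the nonlinear part of each $F_s$. The function $\Lambda$ is even and $\mathcal G_{t,j}$-measurable, and on $Q_t$ it equals the sum in \eqref{eq:post}. Let $\eta=\eps/4$, and let $A_{t,j}\in\mathcal G_{t,j}$ be the event that $\|\nabla^2\Lambda\|\le\eta$ everywhere. We claim that
\begin{equation}\label{eq:incl}
\Omega\cap\{G_j\in Q_t\}\subset A_{t,j}.
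\end{equation}

Differentiating $F_s$ gives
\begin{align*}
\partial_iF_s(z)&=(\one_{I_s=i}-\pi_{s,i}(z))\varphi'_{s,i},\\
\nabla^2F_s(z)[\zeta,\zeta]&=\sum_i(\one_{I_s=i}-\pi_{s,i}(z))\varphi''_{s,i}\zeta_i^2-\operatorname{Var}_{i\sim\pi_s(z)}(\varphi'_{s,i}\zeta_i),
\end{align*}
with the derivatives of $\varphi_{s,i}$ evaluated at the modified value of $q_{s,i}$. Suppose $G_j\in Q_t$. Then $z_s^*=z_s(G_j)$ lies in the box $[0,C\ell/m]^K$, as do $0$ and every $\bar z_s(\xi)$. Also $\pi_{s,i}(z_s^*)=\pi_{s,i}$. Write
\[
\Delta=L\sqrt{\ell(\kappa+\ell)}/m,\qquad\omega_{s,i}=\one_{I_s=i}+\pi_{s,i}.
\]
By \eqref{eq:m}, $L\ell/m\le\Delta\le1$. For $z$ in the box, \eqref{eq:phi} gives $|\log(\pi_{s,i}(z)/\pi_{s,i})|\le CL\ell/m$. Hence
\begin{equation}\label{eq:F}
|\partial_iF_s(z)-\partial_iF_s(z_s^*)|\le\frac{CL^2\ell}m\,\omega_{s,i},\qquad
|\nabla^2F_s(z)[\zeta,\zeta]|\le CL^2\sum_i\omega_{s,i}\zeta_i^2 .
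\end{equation}

Now fix any $\xi\in\R^N$ and any unit vector $h$. Put $\alpha_{s,i}=\ip h{y_{s,i}}$ and $\zeta_{s,i}=\psi'(\ip\xi{y_{s,i}})\alpha_{s,i}/m$. With all sums over $s<t$,
\begin{align*}
\nabla^2\Lambda(\xi)[h,h]
={}&\sum_s\nabla^2F_s(\bar z_s(\xi))[\zeta_s,\zeta_s]\\
&+\frac1m\sum_{s,i}\big(\partial_iF_s(\bar z_s(\xi))-\partial_iF_s(0)\big)\psi''(\ip\xi{y_{s,i}})\alpha_{s,i}^2\\
&+\frac2m\sum_{s,i}\big(\partial_iF_s(0)-\partial_iF_s(z_s^*)\big)\alpha_{s,i}^2
+\frac2m\,h^\top M_{t-1}h .
\end{align*}
By \eqref{eq:F}, each of the first three terms is at most $CL^2\ell m^{-2}\sum_{s,i}\omega_{s,i}\alpha_{s,i}^2$ in absolute value. On $\Omega$,
\[
\sum_{s,i}\omega_{s,i}\alpha_{s,i}^2\le\kappa+\|S_T\|\le C(\kappa+\ell),
\]
and the last term is at most $C\Delta$ in absolute value. Thus $\|\nabla^2\Lambda(\xi)\|\le C(\Delta^2+\Delta)$. This is at most $\eta$ if the constant in \eqref{eq:m} is large enough, which proves \eqref{eq:incl}.

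\medskip\noindent\emph{Step 3: Removing the truncation.}
On $A_{t,j}$, let $\mu$ be the probability measure with density proportional to $\exp(-|\xi|^2/2+\Lambda(\xi))$. By Lemma \ref{lem:marg}, every unit vector $y$ satisfies
\[
\mu(|\ip\xi y|>b)\le e^{-b^2/4}=e^{-9\ell}.
\]
Hence $\mu(Q_t)\ge1-KTe^{-9\ell}\ge e^{-1/m}$. On $Q_t$, the density \eqref{eq:post} is proportional to that of $\mu$. Let $B_{t,j}=A_{t,j}\cap\{G_j\in Q_t\}$. For every nonnegative $\mathcal G_{t,j}$-measurable function $\Phi$ we obtain
\begin{equation}\label{eq:dom}
\E\big[\Phi(G_j)\one_{B_{t,j}}\mid\mathcal G_{t,j}\big]\le e^{1/m}\int\Phi\,d\mu\qquad\text{on }A_{t,j},
\end{equation}
and the left side vanishes off $A_{t,j}$.

The vectors of round $t$ are $\mathcal G_{t,j}$-measurable. So \eqref{eq:dom} gives
\[
\pr\big(B_{t,j}\cap\{G_j\notin Q_{t+1}\}\big)\le eKe^{-9\ell}.
\]
The union of these events over all $t,j$ has probability at most $e^{-8\ell}$. Suppose that none of them occurs and that $\Omega$ occurs. Since $Q_1=\R^N$, induction on $t$ using \eqref{eq:incl} shows that every $B_{t,j}$ occurs. Therefore
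\begin{equation}\label{eq:B}
\pr(B_{t,j}^c)\le2e^{-8\ell}\qquad\text{for all }t,j .
\end{equation}

\medskip\noindent\emph{Step 4: Concentration over members.}
Fix $t,i$ and let $y=y_{t,i}$. When $y_{t,i}=0$ there is nothing to prove, and we let $y$ be any fixed unit vector. Put $X_j=\ip{G_j}y^2-1$, and let $\theta=\pm\eps/32$. Set $\varrho=1/(1-\eta)$ if $\theta>0$ and $\varrho=1/(1+\eta)$ if $\theta<0$. By Lemma \ref{lem:marg},
\[
\int e^{\theta(\ip\xi y^2-1)}d\mu\le e^{-\theta}(1-2\theta\varrho)^{-1/2}\le e^{2\eta|\theta|+8\theta^2}=e^{3\eps|\theta|/4}.
\]
Here we used $|\varrho-1|\le2\eta$, $\varrho\le2$, and $-\log(1-u)\le u+u^2$ for $|u|\le1/2$.

Let $\mathcal F_j$ be generated by the history before round $t$ and $G_1,\dots,G_j$, and let $P_j=\pr(B_{t,j}\mid\mathcal F_j)$. The variable $X_j$ is $\mathcal F_j$-measurable, and $\mathcal F_{j-1}\subset\mathcal G_{t,j}$. So \eqref{eq:dom} yields
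\[
\E[e^{\theta X_j}P_j\mid\mathcal F_{j-1}]=\E[e^{\theta X_j}\one_{B_{t,j}}\mid\mathcal F_{j-1}]\le e^{1/m+3\eps|\theta|/4}.
\]
Iterating over $j$ gives $\E\big[e^{\theta\sum_jX_j}\prod_jP_j\big]\le e^{1+3m\eps|\theta|/4}$. Markov's inequality, for both signs of $\theta$, now gives
\[
\pr\Big(\Big|\sum_jX_j\Big|>m\eps,\ \prod_jP_j\ge\tfrac12\Big)\le4e\cdot e^{-m\eps^2/128}.
\]
Since $\prod_jP_j\ge1-\sum_j(1-P_j)$, Markov's inequality and \eqref{eq:B} give $\pr(\prod_jP_j<\frac12)\le4me^{-8\ell}$. Summing over the $KT$ pairs $(t,i)$, the probability of an inaccurate round is at most
\[
KT\big(4e\cdot e^{-m\eps^2/128}+4me^{-8\ell}\big),
\]
which is at most $\delta$ by \eqref{eq:m}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
Let $n=T-1$ and $\theta=\sqrt{(\kappa-2)/n}\le1$. Take orthonormal vectors $e_0,\dots,e_n$. In round $t\le n$ present $e_t\pm\theta e_0$, and let $\varsigma_t$ be the selected sign. In the last round present $e_0\pm u$, where $u=n^{-1/2}\sum_t\varsigma_te_t$. Before normalization, the first $n$ selected vectors have Gram matrix $I+\theta^2\varsigma\varsigma^\top$, of norm $\kappa-1$. Normalization decreases this norm, and the last selection adds at most one. So the overlap is at most $\kappa$.

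Let $\xi_t=(G_j(e_t))_{j\le m}$. These are independent standard Gaussian vectors in $\R^m$. We have
\[
\|e_0+u\|_m^2-\|e_0-u\|_m^2=4X,\qquad X=\frac1{m\sqrt n}\sum_{t=1}^n\varsigma_t\ip{\xi_0}{\xi_t}.
\]
Both vectors have squared norm $2$, so $\eps$-accuracy implies $X\le\eps$.

Since $m\ge400$, Chebyshev's inequality gives $m/2\le|\xi_0|^2\le2m$ with probability at least $0.98$. Condition on such a $\xi_0$. The summands of $X$ are then independent and identically distributed, and $\operatorname{Var}X\le|\xi_0|^2/m^2\le2\eps^2$. Moreover
\[
\E[\varsigma_t\mid\xi_0,\xi_t]=\tanh\Big(\frac L4\log\frac{|\xi_t+\theta\xi_0|^2}{|\xi_t-\theta\xi_0|^2}\Big).
\]
The argument of $\tanh$ has the sign of $\ip{\xi_0}{\xi_t}$. Its absolute value is at least
\[
\frac{L\theta|\ip{\xi_0}{\xi_t}|}{|\xi_t|^2+\theta^2|\xi_0|^2},
\]
because $|\log\frac{1+z}{1-z}|\ge2|z|$. With probability at least $0.2$, both $|\ip{\xi_0}{\xi_t}|\ge|\xi_0|$ and $|\xi_t|^2\le10m$. Therefore
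\[
\E[\varsigma_t\ip{\xi_0}{\xi_t}\mid\xi_0]\ge0.2\,|\xi_0|\tanh\frac{L\theta|\xi_0|}{12m}\ge c'\min\{\sqrt m,\ L\theta\}
\]
for a universal $c'>0$. Hence
\[
\E[X\mid\xi_0]\ge c'\min\big\{\sqrt{n/m},\ L\sqrt{\kappa-2}/m\big\},
\]
which is at least $5\eps$ if the constant $c$ in the theorem is small enough. By Chebyshev's inequality, $\pr(X\le\eps\mid\xi_0)\le1/8$. Accuracy therefore fails with probability at least $0.98\cdot7/8>3/4$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:hard}}
\begin{proof}
Use the linear kernel on $\R^{T+1}$. Let $x^*=e_0$ and $\theta=T^{-1/2}$, and let the candidates of round $t$ be $e_t\pm\theta e_0$. Since $f=0$, both have the same predicted improvement, so the one with larger $\hat\sigma_t$ is selected. Call its sign $\varsigma_t$, and put
\[
h_t=e_0-\theta\sum_{s<t}\varsigma_se_s .
\]
Within the span of $e_0,\dots,e_{t-1}$, the vector $h_t$ spans the orthogonal complement of the earlier queries. Hence
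\[
v_t(x^*)=h_t/|h_t|^2,\qquad v_t(e_t\pm\theta e_0)=e_t\pm\theta h_t/|h_t|^2 .
\]
Let $U_t=(G_j(h_t))_j$ and $\xi_t=(G_j(e_t))_j$. Then $\varsigma_t=\operatorname{sign}\ip{\xi_t}{U_t}$ and $U_{t+1}=U_t-\theta\varsigma_t\xi_t$. Since $\xi_t$ is independent of $U_t$,
\[
\E|U_{t+1}|^2=\E|U_t|^2-2\theta\sqrt{2/\pi}\;\E|U_t|+\theta^2m .
\]
Sum over $t\le T$, using $\E|U_1|^2=m$ and $T\theta^2=1$. This gives $\sum_t\E|U_t|\le m\sqrt{\pi T/2}$. Finally,
\[
\frac{\hat\sigma_t(x^*)}{\sigma_t(x^*)}=\frac{|U_t|}{\sqrt m\,|h_t|}\le\frac{|U_t|}{\sqrt m}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{prop:overlap}}
\begin{proof}
Write $v_t=v_t(x_t)$. Overlap at most $\kappa$ means that $\|\sum_tb_tv_t\|^2\le\kappa\sum_tb_t^2\|v_t\|^2$ for all real $b_t$. We may take $b_t=0$ when $v_t=0$.

For kernel regression, the sum in \eqref{eq:v} is the orthogonal projection of $k(\cdot,x)$ onto the span of $o_1,\dots,o_{t-1}$. Indeed, the normal equations of that projection are the equations for the posterior mean. So $v_t+\sqrt{\lambda_t}e_t$ is the component of $o_t$ orthogonal to the earlier $o_s$. These components are mutually orthogonal, with squared norms $\|v_t\|^2+\lambda_t$. This proves the first claim of part 1. It also gives
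\[
\Big\|\sum_tb_tv_t\Big\|^2\le2\sum_tb_t^2(\|v_t\|^2+\lambda_t)+2\sum_tb_t^2\lambda_t,
\]
which proves part 2.

For interpolation with $k'$, regard $v_t$ as a finite combination of point evaluations, and let $\|\cdot\|'$ be its norm computed with $k'$. The $v_t$ are orthogonal for that norm. Hence
\[
\Big\|\sum_tb_tv_t\Big\|^2\le c_2\sum_tb_t^2(\|v_t\|')^2\le\frac{c_2}{c_1}\sum_tb_t^2\|v_t\|^2 .
\]

For part 3, run the predictor on the exact values of some $h\in\Hi_k$ at the given queries, and let $h_t$ be $h$ minus the predictor in round $t$. Then $h_t(x_t)=\ip h{v_t}$ and $h_{t+1}=h_t-h_t(x_t)k(\cdot,x_t)$. Since $k(x_t,x_t)\le1$, we have $\|h_{t+1}\|^2\le\|h_t\|^2-\ip h{v_t}^2$. Summing gives $\sum_t\ip h{v_t}^2\le\|h\|^2$. So the Gram matrix of the $v_t$ has norm at most one, and normalizing proves the claim.
\end{proof}

\subsection{Proof of Proposition \ref{prop:af}}
\begin{proof}
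Let $\mathsf D=q\,\partial_q$ and $R=\sqrt{p^2+q^2}$. Direct computation gives
\[
\mathsf D\log g^{\rm DF}=1-p/R\in(0,2),\qquad\mathsf D^2\log g^{\rm DF}=pq^2/R^3\in[-1,1].
\]

For expected improvement, put $z=p/q$ and $g=g^{\rm EI}+\rho$, and let $\phi$ be the standard normal density. Then $\mathsf Dg=q\phi(z)$ and $\mathsf D^2g=q\phi(z)(1+z^2)$. Let $z_0=2\sqrt{\log(e+P/\rho)}$. There are three cases.
\begin{itemize}
\item If $z\ge0$, then $g\ge q\phi(0)$.
\item If $-z_0\le z<0$, then $g\ge q\phi(z)\int_0^\infty ue^{-|z|u-u^2/2}du\ge cq\phi(z)/z_0^2$, by restricting the integral to $u\le1/z_0$.
\item If $z<-z_0$, then $q\le P/|z|$, so both derivatives are at most $CPe^{-z^2/4}\le C\rho\le Cg$.
\end{itemize}
In each case $\mathsf Dg/g\le Cz_0^2$ and $\mathsf D^2g/g\le Cz_0^4$. The claim follows from $\mathsf D^2\log g=\mathsf D^2g/g-(\mathsf Dg/g)^2$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:track}}
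\begin{proof}
The algorithm is a selection process with $L=a\ell/\alpha$ and $\kappa\le6$. Theorem \ref{thm:main} with $\eps=\alpha/(2a)$ gives accuracy with probability at least $1-\delta$. Accuracy implies $|\log(\hat\sigma_t/\sigma_t)|\le\eps$ wherever $\sigma_t>0$, and $\hat\sigma_t=0$ wherever $\sigma_t=0$. Hence $e^{-\alpha/2}W_t\le\hat W_t\le e^{\alpha/2}W_t$ at all candidates. In each round, the probability of selecting a point with $\hat W_t<e^{-\alpha}\max\hat W_t$ is at most $Ke^{-\alpha\gamma}\le\delta/T$. A union bound completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:simple}}
\begin{proof}
We use three elementary facts about $g=g^{\rm DF}$:
\begin{equation}\label{eq:g}
g(p,q)\ge\frac{p+q}2,\qquad p_+\le g(p,q)\le p_++\frac q2,\qquad g\cdot(g-p)=\frac{q^2}4 .
\end{equation}
By Corollary \ref{cor:track} with $a=2$ and $\alpha=1$, with probability at least $1-2\delta$ every randomized selection satisfies
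\begin{equation}\label{eq:weak}
\max_xW_t(x)\le8W_t(x_t).
\end{equation}

The next step follows the comparison of expected and realized improvement in \cite{Bull}. Let $R_t=f^*-\max_{s<t}f(x_s)$, so that $R_t$ is nonincreasing and $R_2\le2\beta$. We have $|f(x)-\hat f_t(x)|=|\ip f{v_t(x)}|\le\beta\sigma_t(x)$. By \eqref{eq:g}, the score of a best candidate is at least $R_t/2$, while
\[
W_t(x_t)\le(R_t-R_{t+1})+\tfrac32\beta\sigma_t(x_t).
\]
So \eqref{eq:weak} gives
\[
R_t\le16(R_t-R_{t+1})+24\beta\sigma_t(x_t).
\]
Let $n=\lfloor T/2\rfloor$. Removing earlier queries can only increase a posterior variance. Hence at most $n-1$ rounds have $\sigma_t(x_t)>s_n$, and at least $T/2$ of the rounds $2,\dots,T$ have $\sigma_t(x_t)\le s_n$. If $R_{T+1}>48\beta s_n$, then $R_{t+1}\le\frac{31}{32}R_t$ in each of these rounds, so $R_{T+1}\le2\beta e^{-T/64}$. This proves the regret bound.

For the Mat\'ern kernel we use a volume argument, as in \cite{LS}. Suppose $\sigma_t(x_t)\ge s$ for all $t\le n$. The kernel matrix of these points has determinant $\prod_t\sigma_t(x_t)^2\ge s^{2n}$. Evaluation at the points therefore maps the unit ball of $\Hi_k$ onto an ellipsoid in $\R^n$ of volume at least $(2s/\sqrt n)^n$. The space $\Hi_k$ is norm-equivalent to the Sobolev space $H^{\nu+d/2}([0,1]^d)$. By \cite{BS}, its unit ball can be covered by $2^n$ sup-norm balls of radius $\epsilon_n=O(n^{-\nu/d-1/2})$. The volume is thus at most $(4\epsilon_n)^n$, which gives $s\le2\sqrt n\,\epsilon_n=O(n^{-\nu/d})$.
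\end{proof}

\subsection{Proof of Theorem \ref{thm:cum}}
\begin{proof}
There are at most $T$ rounds, and shortening the last one affects no selection. So \eqref{eq:weak} holds with probability at least $1-2\delta$. Assume \eqref{eq:weak} and \eqref{eq:conf}. Fix a round, and write $q=\beta\sigma_t(x_t)$ and $\bar f=\max_x\hat f_t(x)$.

By \eqref{eq:g} and \eqref{eq:conf}, a best candidate has score at least $(f^*-\bar f)/2$. Also $W_t(x_t)\le\tau+q/2$. Hence
\[
f^*-\bar f\le16\tau+8q .
\]
A maximizer of $\hat f_t$ has score at least $\tau$, so $W_t(x_t)\ge\tau/8$. The last identity in \eqref{eq:g} then gives
\[
\bar f-\hat f_t(x_t)=\tau-p_t(x_t)\le\tau+\frac{q^2}{4W_t(x_t)}\le\tau+\frac{2q^2}\tau .
\]
Finally, $\hat f_t(x_t)-f(x_t)\le q$. Adding the three bounds and using $2q\le\tau+q^2/\tau$,
\[
f^*-f(x_t)\le22\tau+7\beta^2\sigma_t(x_t)^2/\tau .
\]

Let $u_t=n_t\sigma_t(x_t)^2/\lambda$, so that $u_t\le1+1/\lambda$. The chain rule for determinants gives $\sum_t\log(1+u_t)\le2\Gamma_T$. Since $u\le(1+u)\log(1+u)$, we obtain
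\[
\sum_tn_t\sigma_t(x_t)^2\le2(2\lambda+1)\Gamma_T\le4(1+\lambda)\Gamma_T .
\]
The regret is therefore at most $22T\tau+28\beta^2(1+\lambda)\Gamma_T/\tau$, which equals $50\beta\sqrt{(1+\lambda)T\Gamma_T}$.
\end{proof}

\end{document}
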